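\documentclass[a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\comp}{\operatorname{comp}}
\newcommand{\gnd}{\operatorname{gnd}}
\newcommand{\scl}{\operatorname{scl}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\ler}{\operatorname{ler}}
\newcommand{\UP}{\operatorname{UP}}
\newcommand{\eq}{\approx}
\newcommand{\df}{\not\approx}
\newcommand{\out}[2]{[#1\notin #2]}
\newcommand{\conj}[1]{\langle #1\rangle}
\newcommand{\val}[2]{\|#1=#2\|}

\title{SCL(FOL) with Spare Constants Matches Extended Resolution on
Finite-Domain Clause Sets with Boundedly Many Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

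\begin{document}

\maketitle

\begin{abstract}
This paper determines what the SCL calculus gains from non-ground learning over a
finite domain. We consider function-free clause sets with a bounded number of
predicates that contain the usual equality, unique name and domain closure axioms
for at least four constants. Runs may use the rule Grow and may instantiate
variables with spare constants.
First, we prove that the smallest regular SCL refutation of such a set and the
smallest \emph{extended} resolution refutation of its grounding have polynomially
related sizes, once the size of the grounding is counted. For bounded arity this
remains true under exhaustive propagation.
Second, without counting the grounding, SCL is polynomially equivalent in size to
a calculus whose lemmas are universally quantified Boolean circuits.
Last, we separate SCL exponentially from ground resolution on clause sets with
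polynomial groundings, and we show that the equivalence fails without domain
closure and without a bound on the number of predicates.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Many problems in automated reasoning consist of a few relations over a finite set
of objects. Such a problem can be grounded and handed to a solver based on
conflict-driven clause learning (CDCL). It can also be given to a first-order
prover. The strength of the first method is known: with suitable decisions and
restarts, CDCL is polynomially equivalent to propositional
resolution~\cite{BKS04,PD11,AFT11}. It therefore needs exponential time on simple
counting and parity arguments~\cite{Haken85,Urquhart87}.

The SCL calculus~\cite{FW19,BSW23} lies between the two methods. Its trail is
ground, as in CDCL, but it analyses conflicts on the original clauses and learns
clauses with variables. In the version of Bromberger, Schwarz and
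Weidenbach~\cite{BSW23}, a bound $\beta$ confines the trail to finitely many
atoms, and a rule Grow raises the bound. Between two applications of Grow, SCL
thus searches a finite propositional space that a SAT solver could search as
well. How much stronger is SCL than that SAT solver?

The standard evidence for non-ground learning is the binary
counter~\cite{NV08,BSW23}. It has short non-ground refutations and only
exponentially long ground ones. Its grounding, however, is itself exponentially
large, and unit propagation refutes it. The example shows that SCL can save the
cost of grounding. It leaves open whether SCL gains anything when grounding is
cheap.

We show that over an axiomatized finite domain the gain is exactly the extension
rule of Tseitin~\cite{Tseitin68}. Let $N$ be an unsatisfiable function-free clause
set that contains the equality, unique name and domain closure axioms for its
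constants, of which there are at least four. Let $p$ be the number of predicates
other than equality and $g(N)$ the size of the grounding. Write $\er(N)$ for the
least size of an extended resolution refutation of the grounding. Write $\scl(N)$
for the least size of a regular SCL refutation, where Grow is allowed and the
signature has spare constants that do not occur in $N$. Our main result,
Theorem~\ref{theo:main}, is
\[
  \scl(N)\le 2^{O(p)}\,(|N|+\er(N))^{O(1)}
  \qquad\text{and}\qquad
  \er(N)\le (g(N)+\scl(N))^{O(1)}.
\]
Extended resolution is equivalent to Extended Frege~\cite{CR79}, a system for which
no superpolynomial lower bound is known. SCL reaches this strength although it
has no rule for definitions and learns only consequences of $N$ over the
predicates and constants of $N$. For bounded arity, the simulation also works
with exhaustive propagation, and only the decisions and the applications of Grow
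have to be chosen.

The reason is that the variables of a learned clause can do the work of extension
variables. Under domain closure, a subclause with variables of its own can
express a \emph{conjunction} of literals. A clause can therefore say ``one of
these gates is computed incorrectly, or $C$ holds''. Once a gate is no longer
needed, instantiating its output variable in two ways removes it. The same
construction shows that, for bounded $p$ and any arity, SCL is polynomially
equivalent in size to a calculus with arbitrary universally quantified circuits
as lemmas.

The finite-domain axioms do not hide definitions in the grounding. We give
clause sets with polynomial groundings and polynomial SCL refutations for which
ground resolution needs exponential size, with or without spare constants.
Deleting the domain closure clause makes the same sets exponentially hard for SCL,
even though all its instances over the domain are subsumed by reflexivity. The
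factor $2^{O(p)}$ is also necessary (Theorem~\ref{theo:lower}). After padding the
input, the separation from ground resolution holds for the calculus
of~\cite{BSW23} with a fixed bound, without Grow and without spare constants
(Corollary~\ref{cor:bounded}).

All results compare the sizes of refutations. We do not claim that short runs can
be found efficiently, and the number of spare constants we use grows with the
simulated proof.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim}
fixes the calculi. Section~\ref{sec:main} contains the simulations and the
separations. Section~\ref{sec:conclusion} concludes.

\section{Related Work} \label{sec:related}

Three lines of research lead to our question: simulations by clause learning,
the complexity of first-order resolution, and strong propositional proof systems.

Beame, Kautz and Sabharwal~\cite{BKS04} studied clause learning as a proof system.
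Pipatsrisawat and Darwiche~\cite{PD11} and Atserias, Fichte and
Thurley~\cite{AFT11} showed how CDCL with restarts simulates resolution. SCL was
introduced by Fiori and Weidenbach~\cite{FW19}, and its variant with theories
draws the trail from an extensible supply of constants~\cite{BFW20}. Bromberger,
Jain and Weidenbach~\cite{BJW23} simulate model-driven ground superposition by SCL.
Briefs and Weidenbach~\cite{BW26} give a more liberal calculus with a ground trail
that simulates both SCL and first-order resolution. Our
Lemmas~\ref{lem:regular} and~\ref{lem:eager} belong to this line. They adapt the
method of~\cite{PD11,AFT11}, which is to decide the negation of a clause in order
to learn it. The main new step comes before them and concerns first-order
resolution itself.

Navarro P\'erez and Voronkov~\cite{NV08} proved that resolution on function-free
clauses can be exponentially shorter than ground resolution, measured in the size
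of the non-ground input. They also showed that a generalisation rule, which
exploits the finite domain, can save another exponential. Egly~\cite{Egly16}
simulates calculi for quantified Boolean formulas by first-order resolution on
suitable translations. Dixon, Ginsberg, Luks and Parkes~\cite{DGLP04} compare
extensions of clause learning on the pigeonhole, parity and clique-colouring
principles. For quantified clauses over finite domains they leave all three
proof lengths undetermined. When the finite-domain axioms are present and the
number of predicates is bounded, our theorem gives short proofs of every principle
that has short Extended Frege proofs. We know of no earlier characterization of
first-order resolution or SCL by a propositional proof system for the grounding.

Two propositional results are the closest ancestors of our construction.
Buss~\cite{Buss95} showed that Frege systems reach the strength of Extended Frege
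when they may substitute truth values for variables, or merely rename variables.
Our way of discharging a definition by two instantiations comes from there.
Pitassi and Urquhart~\cite{PU95} showed that the Haj\'os calculus for
non-3-colourability is polynomially bounded if and only if Extended Frege is. A
clause of positive equations over a finite domain states that a graph is not
colourable, and Lemma~\ref{lem:equations} uses a colouring gadget in their spirit.
What we add is that resolution derives the behaviour of such gadgets from the
standard axioms, that the gadgets can be attached to uninterpreted predicates, and
that SCL can follow the resulting derivations. For the converse direction we use
the simulation of substitution Frege by Extended Frege, due to Dowd and to
Kraj\'{\i}\v{c}ek and Pudl\'ak~\cite{KP89}.

\section{Preliminaries} \label{sec:prelim}

We use the notation of~\cite{BSW23}. In particular, $\comp(L)$ is the complement
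of a literal $L$, and a \emph{closure} $C\cdot\sigma$ is a clause together with a
grounding substitution. Every term is a variable or a constant. Input clause sets
are finite and do not contain the empty clause $\bot$. The \emph{size} $|X|$ of an
object $X$ is its number of symbol occurrences. All constants hidden by
$O(\cdot)$ are absolute. The logic has no built-in equality: $\eq$ is an ordinary
binary predicate, and $s\df t$ stands for $\neg(s\eq t)$. The following axioms are
standard~\cite{Reiter80}.

\begin{definition}[Finite-Domain Clause Sets] \label{def:fd}
Let $\Omega=\{c_1,\dots,c_n\}$ be a set of $n\ge4$ \emph{domain constants} and
$\Pi$ a set of $p$ predicates other than $\eq$. A clause set $N$ over $\Omega$ and
$\Pi\cup\{\eq\}$ is a \emph{finite-domain clause set} if it contains the clauses
\[
\begin{array}{ll}
\textup{(R)} & x\eq x\\
\textup{(S)} & x\df y\lor y\eq x\\
\textup{(T)} & x\df y\lor y\df z\lor x\eq z\\
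\textup{(C)} & x_1\df y_1\lor\dots\lor x_k\df y_k\lor\neg P(\bar x)\lor P(\bar y)
      \quad\text{for each $P\in\Pi$, of arity $k\ge0$}\\
\textup{(U)} & a\df b\quad\text{for all distinct $a,b\in\Omega$}\\
\textup{(DC)} & x\eq c_1\lor\dots\lor x\eq c_n.
\end{array}
\]
\end{definition}

Any function-free clause set without $\eq$ can be completed to a finite-domain
clause set. This preserves satisfiability, because a Herbrand model can interpret
$\eq$ as the identity. The \emph{grounding} $\gnd(N)$ consists of all instances
over $\Omega$ of the clauses of $N$. We measure it by
$g(N)=\sum_{C\in N}n^{v(C)}|C|$, where $v(C)$ is the number of variables of $C$.
The largest arity in $N$ is denoted by $r$. Note that $n,r,p\le|N|$ and
$n^r\le g(N)$.

We recall the SCL calculus of~\cite{BSW23}. It depends on a total ordering
$\prec_B$ of the ground atoms in which every atom has finitely many predecessors.
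Literals are compared by their atoms. A state $(\Gamma;N;U;\beta;k;D)$ has a
trail $\Gamma$ of ground literals, the input $N$, the learned clauses $U$, a bound
$\beta$, the number $k$ of decisions in $\Gamma$, and a status $D$ that is $\top$
or a closure. The \emph{level} of a trail literal, and of its complement, is the
number of decisions up to and including it. A ground clause is false if the
complements of all its literals are on the trail. Four rules apply when the status
is $\top$.

\begin{description}
\item[Propagate] Take $C\in N\cup U$ and a ground instance $C\sigma$ with all
literals below $\beta$. Suppose one literal $L$ of $C\sigma$ is undefined and all
literals different from $L$ are false. Append $L$ to the trail. Its \emph{reason}
is the closure obtained from $C\cdot\sigma$ by merging all literals with instance
$L$ under their most general unifier.
\item[Decide] Append, as a decision, an undefined ground literal below $\beta$
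that is an instance of a literal in $N\cup U$.
\item[Conflict] Set the status to $C\cdot\sigma$, where $C\in N\cup U$ and
$C\sigma$ is false.
\item[Grow] Increase $\beta$ and empty the trail.
\end{description}
Four more rules apply when the status is a closure $C\cdot\sigma$.
\begin{description}
\item[Skip] Remove the last trail literal if its complement is not in $C\sigma$.
\item[Factorize] Merge two literals of $C$ that have the same instance, using
their most general unifier.
\item[Resolve] If the last trail literal was propagated and its complement is in
$C\sigma$, resolve $C$ with the reason on a corresponding literal, using the most
general unifier. The groundings are combined.
\item[Backtrack] If the last trail literal is a decision whose complement occurs
exactly once in $C\sigma$, add $C$ to $U$ and set the status to $\top$. Keep the
longest prefix of the trail in which no ground instance of $C$ is false.
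\end{description}

A run is \emph{regular} if Conflict is applied whenever possible and no decision
makes Conflict applicable. An \emph{SCL refutation} is a run from a state
$(\epsilon;N;\emptyset;\beta;0;\top)$ to a status with clause $\bot$. Its size is
the sum of the sizes of its states.

Unless we say otherwise, the signature contains \emph{spare constants}
$d_1,d_2,\dots$ that do not occur in $N$, and $\prec_B$ compares atoms first by the
largest index of a spare constant in them. Spare constants occur only in $\beta$,
on the trail and in grounding substitutions. They never enter a learned clause,
since learned clauses arise from $N$ by most general unifiers. We write $\scl(N)$
for the least size of a regular SCL refutation of $N$.

It is convenient to present first-order resolution with explicit substitution.

\begin{definition}[Derivations] \label{def:derivation}
In a \emph{derivation} from $N$, clauses are sets of literals. Each line is a
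clause of $N$ or follows from earlier lines by one of two rules.
\begin{description}
\item[Sub] From $C$ infer any clause $D\supseteq C\sigma$.
\item[Cut] From $C\lor A$ and $C\lor\neg A$ infer $C$.
\end{description}
A \emph{refutation} is a derivation of $\bot$, and $\res(N)$ is the least size of
a refutation.
\end{definition}

To \emph{resolve} $C\lor A$ with $D\lor\neg A$ is to obtain $C\lor D$ by two Sub
steps and a Cut. We do not require that $A$ is absent from $C$ and $D$. Resolution
and factoring with unifiers are special cases. Hence an SCL refutation yields a
refutation with a constant number of lines per step, and
\begin{equation} \label{eq:scl-res}
  \res(N)\le\scl(N)^{O(1)}.
\end{equation}
We assume that a substitution moves only variables of its premise. We also assume
that derivations contain only domain constants, since all other constants can be
replaced by $c_1$.

\begin{definition}[Extended Resolution] \label{def:er}
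A \emph{definition} has the form $e:=\ell\land\ell'$. Here $e$ is a new
propositional \emph{letter}, and $\ell,\ell'$ are literals, built from atoms or
from letters. Its clauses are
\[
  \neg e\lor\ell,\qquad\neg e\lor\ell',\qquad e\lor\comp(\ell)\lor\comp(\ell').
\]
A \emph{context} is a finite set of definitions without cyclic dependencies in
which every occurring letter is defined exactly once. An \emph{extended
resolution refutation} of a ground clause set $F$ is a context $\Delta$ over the
atoms of $F$ together with a ground refutation of $F$ and the clauses of $\Delta$.
Its least size is $\er(F)$. We abbreviate $\er(\gnd(N))$ by $\er(N)$.
\end{definition}

A \emph{substitution Frege} proof is a Frege proof that may also replace the
propositional variables of a proved formula by formulas. We use two published
results.
\begin{itemize}
\item[(K1)] If $F$ is a propositional clause set and $\neg\bigwedge F$ has a
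substitution Frege proof of size $s$, then
$\er(F)\le(s+|F|)^{O(1)}$~\cite{KP89,CR79}.
\item[(K2)] For infinitely many $n$ there is an unsatisfiable propositional clause
set $F_n$ with $n$ atoms and size $O(n)$ that has a Frege refutation of size
$n^{O(1)}$, while each of its resolution refutations has $2^{\Omega(n)}$
clauses~\cite{Urquhart87}.
\end{itemize}

\section{Simulations and Separations} \label{sec:main}

Up to Theorem~\ref{theo:main}, $N$ is an unsatisfiable finite-domain clause set.
We first show that resolution on $N$ simulates a lifted form of extended
resolution (Theorem~\ref{theo:lifted}) and is simulated by extended resolution on
the grounding (Theorem~\ref{theo:upper}). We then turn refutations into SCL runs,
and end with the lower bounds.

\begin{definition}[Lifted Extended Resolution] \label{def:ler}
A line has the form $\Delta\vdash C$, where $\Delta$ is a context that defines all
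letters of the clause $C$. Both may contain variables. The rules are as follows.
\begin{description}
\item[Axiom] Infer $\Delta\vdash C$ if $C\in N$ or $C$ is a clause of a definition
in $\Delta$.
\item[Cut] From $\Delta\vdash C\lor A$ and $\Delta\vdash C\lor\neg A$ infer
$\Delta\vdash C$, where $A$ is an atom or a letter.
\item[Sub] From $\Delta\vdash C$ infer $\Delta'\vdash D$ if
$\Delta\sigma\subseteq\Delta'$ and $C\sigma\subseteq D$, where $\sigma$ substitutes
terms for variables and renames letters injectively.
\item[Drop] From $\Delta\cup\{e:=\ell\land\ell'\}\vdash C$ infer $\Delta\vdash C$
if $e$ occurs neither in $\Delta$ nor in $C$.
\end{description}
We write $\ler(N)$ for the least size of a derivation of $\emptyset\vdash\bot$.
\end{definition}

A line states that $C$, with its letters unfolded, holds for all values of the
variables. Thus any universally quantified circuit can be a lemma, and a lemma
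can be instantiated any number of times. A derivation in the sense of
Definition~\ref{def:derivation} is a lifted one with empty contexts. An extended
resolution refutation of $\gnd(N)$ becomes a lifted one if we write its context on
every line, obtain the ground instances by Sub, and drop the definitions at the
end. Therefore
\begin{equation} \label{eq:ler}
  \ler(N)\le O(\res(N))\qquad\text{and}\qquad\ler(N)\le(|N|+\er(N))^{O(1)}.
\end{equation}

Our aim is to express a line $\Delta\vdash C$ by a single clause. For a term $t$
and a set $S\subseteq\Omega$, let $\out{t}{S}$ denote the clause
$\bigvee_{a\in\Omega\setminus S}t\eq a$.

\begin{example}[A Clause as a Conjunction]
Suppose that $x$ has a value in $\{c_1,c_3\}$ and $y$ has a value in
$\{c_2,c_3\}$. Consider the clause
\[
  \out{v}{\{c_1,c_2\}}\lor x\eq v\lor y\eq v .
\]
For $v=c_1$ it says $x\eq c_1$, for $v=c_2$ it says $y\eq c_2$, and for any other
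$v$ it is true. Quantified over $v$, it says $x\eq c_1\land y\eq c_2$. It keeps
this meaning inside a longer clause, provided $v$ occurs nowhere else.
\end{example}

The next two lemmas remove the restrictions of the example. A \emph{type} $\tau$
is a predicate of $\Pi\cup\{\eq\}$ with a sign, and $\tau(\bar t)$ is the
corresponding literal with arguments $\bar t$. The following facts hold for all
terms and have derivations of polynomial size.
\begin{itemize}
\item[(F1)] $t\df a\lor t\df b$ for distinct $a,b\in\Omega$, by (S), (T) and (U).
\item[(F2)] $s\df a\lor t\df a\lor s\eq t$, by (S) and (T).
\item[(F3)] From $C\lor t\df a$ for all $a\in\Omega$ we obtain $C$, by (DC).
\item[(F4)] $\bigvee_j t_j\df u_j\lor\comp(\tau(\bar t))\lor\tau(\bar u)$ for each
type $\tau$. This follows from (C) and (S), or from (S) and (T) if the predicate
is $\eq$.
\end{itemize}

Let $t_1,t_2,t_3$ be terms and $a_1,a_2,a_3\in\Omega$, not necessarily distinct.
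Let $o$ be the first domain constant outside $\{a_1,a_2,a_3\}$, and let
$b_1,b_2,b_3$ be the first three domain constants other than $o$. They exist
because $n\ge4$. With seven new \emph{private} variables $v,z_i,w_i$, we define
the clause $Y(t_1\eq a_1,\,t_2\eq a_2,\,t_3\eq a_3)$ as
\[
  \out{v}{\{b_1,b_2,b_3\}}\lor\bigvee_{i=1}^{3}\Big(
  t_i\eq z_i\lor\out{z_i}{\{a_i,o\}}\lor z_i\eq w_i\lor\out{w_i}{\{b_i,o\}}
  \lor w_i\eq v\Big).
\]

\begin{lemma}[Conjunctions of Equations] \label{lem:equations}
Let $Y=Y(t_1\eq a_1,\,t_2\eq a_2,\,t_3\eq a_3)$.
\begin{enumerate}
\item The clause $Y\lor t_1\df a_1\lor t_2\df a_2\lor t_3\df a_3$ has a derivation
from $N$ of size $|N|^{O(1)}$.
\item Let $D$ contain no private variable of $Y$, and let $i\in\{1,2,3\}$. Then
$D\lor t_i\eq a_i$ has a derivation from $N$ and $D\lor Y$ of size
$(|N|+|D|)^{O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $T$ be the clause to be derived. For each $i$ we obtain in turn
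\[
  T\lor z_i\df a_i,\quad T\lor z_i\eq o,\quad T\lor w_i\df o,\quad
  T\lor w_i\eq b_i,\quad T\lor v\df b_i .
\]
The first clause contains an instance of (F2). Each further clause results from
its predecessor by resolving with (DC) for $z_i$, with (F2), with (DC) for $w_i$,
and with (F2), respectively. All side literals of these instances belong to $Y$.
Resolving the three clauses $T\lor v\df b_i$ with (DC) for $v$ gives $T$.

(2) For each of the four sets $I$ with $i\in I\subseteq\{1,2,3\}$, apply to
$D\lor Y$ the substitution
\[
  v\mapsto b_i,\qquad (z_j,w_j)\mapsto(a_j,o)\ \text{ for } j\in I,\qquad
  (z_j,w_j)\mapsto(o,b_j)\ \text{ for } j\notin I .
\]
It changes neither $D$ nor any $t_j$. Every literal of $Y$ other than the three
literals $t_j\eq z_j$ becomes an equation between distinct constants. For
$w_j\eq v$ with $j\notin I$, this uses $j\neq i$. Resolving with (U) leaves
\[
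  D\lor\bigvee_{j\in I}t_j\eq a_j\lor\bigvee_{j\notin I}t_j\eq o .
\]
By (F1) we replace $t_j\eq o$ with $t_j\df a_j$ for $j\notin I$. The four resulting
clauses extend $D\lor t_i\eq a_i$ by all sign patterns of the two atoms
$t_j\eq a_j$ with $j\neq i$. Three cuts finish the derivation.
\end{proof}

For arbitrary literals we let a selector variable pick one conjunct. The
conjuncts that are not picked must then be made false, which is impossible for a
type whose literals are all true. We deal with such types by a case distinction.
For a set $J$ of types, put
\[
  N_J=N\cup\{\tau(\bar x_\tau)\mid\tau\in J\}\qquad\text{and}\qquad
  W_J=\bigvee_{\tau\notin J}\tau(\bar x_\tau),
\]
where the $\bar x_\tau$ are disjoint tuples of distinct \emph{reserved} variables.

Fix $J$. Let $L_1,\dots,L_k$ be a sequence of $k\le3$ literals
$L_i=\tau_i(\bar t_i)$, and let $I=\{i\mid\tau_i\notin J\}$. With a new variable
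$s$ and tuples $\bar u_i$ of new variables, we define the clause
$\conj{L_1\land\dots\land L_k}$ as
\[
  \out{s}{\{c_i\mid i\in I\}}\lor\bigvee_{i\in I}\Big(\tau_i(\bar u_i)\lor
  \bigvee_{j}\ \bigvee_{a\neq b}Y(s\eq c_i,\,t_{ij}\eq a,\,u_{ij}\eq b)\Big).
\]
Here $j$ ranges over the argument positions of $\tau_i$, the constants $a,b$ range
over $\Omega$, and every $Y$ has its own private variables. These, together with
$s$ and the $\bar u_i$, are the private variables of the whole clause. Its size is
$O(rn^3)$. The shape of the clause depends only on the types $\tau_i$. Hence the
construction commutes with substitutions for the variables of the $L_i$.

\begin{lemma}[Conjunctions of Literals] \label{lem:literals}
Let $X=\conj{L_1\land\dots\land L_k}$.
\begin{enumerate}
\item The clause $X\lor\comp(L_1)\lor\dots\lor\comp(L_k)$ has a derivation from
$N$ of size $|N|^{O(1)}$.
\item Let $D$ contain no private variable of $X$, and let $1\le i\le k$. Then
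$D\lor W_J\lor L_i$ has a derivation from $N_J$ and $D\lor X$ of size
$(|N|+|D|)^{O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $T$ be the clause to be derived. Fix $i\in I$ and a position $j$. For all
$a,b\in\Omega$ we have
\[
  T\lor s\df c_i\lor t_{ij}\eq u_{ij}\lor t_{ij}\df a\lor u_{ij}\df b,
\]
by Lemma~\ref{lem:equations}(1) if $a\neq b$ and by (F2) if $a=b$. Applying (F3) to
$u_{ij}$ and then to $t_{ij}$ gives $T\lor s\df c_i\lor t_{ij}\eq u_{ij}$. Both
$\comp(\tau_i(\bar t_i))$ and $\tau_i(\bar u_i)$ belong to $T$, so (F4) yields
$T\lor s\df c_i$. Resolving these clauses, for all $i\in I$, with (DC) for $s$
gives $T$. If $I$ is empty, then $X$ is already an instance of (DC).

(2) If $\tau_i\in J$, one Sub step from $\tau_i(\bar x_{\tau_i})$ suffices.
Otherwise apply to $D\lor X$ the substitution
\[
  s\mapsto c_i,\qquad\bar u_i\mapsto\bar t_i,\qquad
  \bar u_h\mapsto\bar x_{\tau_h}\ \text{ for } h\in I\setminus\{i\}.
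\]
The literal $\tau_i(\bar u_i)$ becomes $L_i$, and the other literals
$\tau_h(\bar u_h)$ become literals of $W_J$. The first part of $X$ becomes a
disjunction of equations between distinct constants, which (U) removes. We remove
the subclauses $Y$ one at a time. Write the current clause as $D'\lor Y$. The
private variables of $Y$ do not occur in $D'$. There are two cases.
\begin{itemize}
\item The first argument of $Y$ is $c_i\eq c_h$ with $h\neq i$. Then
Lemma~\ref{lem:equations}(2) gives $D'\lor c_i\eq c_h$, and (U) gives $D'$.
\item $Y$ is $Y(c_i\eq c_i,\,t_{ij}\eq a,\,t_{ij}\eq b)$ with $a\neq b$. Then
Lemma~\ref{lem:equations}(2) gives $D'\lor t_{ij}\eq a$ and $D'\lor t_{ij}\eq b$,
and (F1) gives $D'$.
\end{itemize}
There are $O(rn^2)$ such subclauses, so the total size is polynomial.
\end{proof}

\begin{theorem}[Resolution Simulates Lifted Extended Resolution]
\label{theo:lifted}
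Every unsatisfiable finite-domain clause set $N$ satisfies
$\res(N)\le2^{O(p)}(|N|+\ler(N))^{O(1)}$.
\end{theorem}
\begin{proof}
Take a smallest lifted derivation of $\emptyset\vdash\bot$. We first derive $W_J$
from $N_J$ for each set $J$ of types, and then combine these derivations.

Fix $J$. Choose a new variable $y_e$ for every letter $e$, and let $^*$ replace
each letter $e$ by the atom $y_e\eq c_1$. For a definition $\delta$ of the form
$e:=\ell\land\ell'$, put
\[
  X_\delta=\conj{e^*\land\comp(\ell^*)}\lor\conj{e^*\land\comp(\ell'^*)}\lor
  \conj{\neg e^*\land\ell^*\land\ell'^*}.
\]
The three conjunctions negate the three clauses of $\delta$. Their private
variables are new, and different conjunctions in the same context have disjoint
private variables. Let $X_\Delta=\bigvee_{\delta\in\Delta}X_\delta$. For each line
$\Delta\vdash C$ we derive the clause
\[
  W_J\lor X_\Delta\lor C^*
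\]
from $N_J$. We distinguish the rule that produced the line.

\medskip\noindent
\emph{Axiom.} If $C\in N$, use Sub. If $C$ is a clause of $\delta\in\Delta$, use
Lemma~\ref{lem:literals}(1) for the matching conjunction of $X_\delta$, and then
Sub.

\medskip\noindent
\emph{Cut.} Use Cut on $A^*$.

\medskip\noindent
\emph{Sub.} Let $\sigma'$ agree with $\sigma$ on the variables of the premise, fix
the reserved variables, and send $y_e$ to $y_{e\sigma}$. For $\delta\in\Delta$, let
it send the private variables of $X_\delta$ to the corresponding ones of
$X_{\delta\sigma}$. Substitution does not change types, so
$X_\delta\sigma'=X_{\delta\sigma}$. Moreover $C^*\sigma'=(C\sigma)^*$. Thus one Sub
step suffices.

\medskip\noindent
\emph{Drop.} Let $\delta$ be the dropped definition $e:=\ell\land\ell'$, and let
$D=W_J\lor X_\Delta\lor C^*$. We have $D\lor X_\delta$ and need $D$. By
Lemma~\ref{lem:literals}(2), applied three times, we may replace each conjunction
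of $X_\delta$ by any one of its conjuncts. Three such choices give
\[
  D\lor\comp(\ell^*)\lor\comp(\ell'^*)\lor y_e\df c_1,\qquad
  D\lor y_e\eq c_1\lor\ell^*,\qquad D\lor y_e\eq c_1\lor\ell'^* .
\]
The variable $y_e$ does not occur in $D$, $\ell^*$ or $\ell'^*$. In the first
clause, substitute $c_1$ for $y_e$ and resolve with (R). In the other two,
substitute $c_2$ and resolve with (U). We obtain
$D\lor\comp(\ell^*)\lor\comp(\ell'^*)$, $D\lor\ell^*$ and $D\lor\ell'^*$. These
resolve to $D$.

\medskip
Each case has polynomial cost, and the last line translates to $W_J$. So $W_J$ has
a derivation from $N_J$ of size $(|N|+\ler(N))^{O(1)}$.

Now list the types as $\tau_1,\dots,\tau_{2p+2}$. For
$J\subseteq\{\tau_1,\dots,\tau_k\}$, let $W_J^k$ be the part of $W_J$ whose types
lie in $\{\tau_1,\dots,\tau_k\}$. We derive $W_J^k$ from $N_J$ by downward
induction on $k$. The case $k=2p+2$ has just been treated. For smaller $k$, put
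$\tau=\tau_{k+1}$. The induction hypothesis provides
\begin{itemize}
\item a derivation $\pi_1$ of $W_J^k\lor\tau(\bar x_\tau)$ from $N_J$, and
\item a derivation $\pi_2$ of $W_J^k$ from $N_J\cup\{\tau(\bar x_\tau)\}$.
\end{itemize}
Let $W'$ be a variant of $W_J^k$ whose variables do not occur in $\pi_2$. Add $W'$
to every line of $\pi_2$. All inferences remain correct. Each former input line
now follows by Sub, either from a clause of $N_J$ or from the last line of
$\pi_1$. The result ends in $W'\lor W_J^k$, and one more Sub gives $W_J^k$.

One induction step multiplies the maximal number of lines by at most four and
adds $O(|N|)$ to the size of a line. For $k=0$ we have a refutation of $N$ of the
stated size.
\end{proof}

Once the grounding is paid for, resolution can do no more than this.

\begin{theorem}[Extended Resolution Simulates Resolution] \label{theo:upper}
Every unsatisfiable finite-domain clause set $N$ satisfies
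$\er(N)\le(g(N)+\res(N))^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\pi$ be a smallest refutation, $V$ its set of variables, and $G$ the
conjunction of $\gnd(N)$. By (K1) it suffices to give a substitution Frege proof of
$\neg G$ of size $(g(N)+|\pi|)^{O(1)}$.

For $x\in V$ and $a\in\Omega$, let $\val{x}{a}$ be a new propositional variable.
For $b\in\Omega$, let $\val{b}{a}$ be the constant true if $b=a$ and false
otherwise. Let $\mathrm{One}(t)$ state that exactly one of the $\val{t}{a}$ holds.
Translate atoms by
\[
  P(t_1,\dots,t_k)^\circ=\bigvee_{\bar a\in\Omega^k}
  \Big(P(\bar a)\land\bigwedge_j\val{t_j}{a_j}\Big),
\]
and extend $^\circ$ to clauses. These formulas have polynomial size because
$n^r\le g(N)$. Put $H=G\land\bigwedge_{x\in V}\mathrm{One}(x)$. We prove
$H\to C^\circ$ for each line $C$ of $\pi$.

Let $C\in N$. For a map $\theta$ from the variables of $C$ to $\Omega$, put
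$Q_\theta=\bigwedge_x\val{x}{x\theta}$. The formula $H\land Q_\theta$ fixes the
value of $\val{t}{a}$ for every term $t$ of $C$. By evaluation it implies
$A^\circ\leftrightarrow A\theta$ for every atom $A$ of $C$. Since $C\theta$ is a
conjunct of $G$, it implies $C^\circ$. By distributivity, $H$ implies
$\bigvee_\theta Q_\theta$. There are at most $g(N)$ maps $\theta$, so this is a
Frege proof of polynomial size.

A Cut step translates to a propositional cut on $A^\circ$.

For a Sub step from $C$ to $D\supseteq C\sigma$, substitute $\val{x\sigma}{a}$ for
each $\val{x}{a}$ in $H\to C^\circ$. This leaves $G$ unchanged and gives
\[
  G\land\bigwedge_{x\in V}\mathrm{One}(x\sigma)\ \to\
  \bigvee_{L\in C}(L\sigma)^\circ .
\]
Each $\mathrm{One}(x\sigma)$ is a conjunct of $H$ or a true formula without
variables. So $H\to D^\circ$ follows by a short Frege proof.

The last line yields $\neg H$. Substituting $\val{c_1}{a}$ for every $\val{x}{a}$
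and evaluating gives $\neg G$.
\end{proof}

We now pass to SCL. A spare constant on the trail plays the part of a variable in
the clause to be learned.

\begin{example}[Learning with a Spare Constant]
Let the input consist of $P(c_1)$ and the clauses of Definition~\ref{def:fd}.
Decide $c_1\eq d_1$ and $\neg P(d_1)$, and propagate $P(c_1)$. Then Conflict
applies to
\[
  (x\df y\lor\neg P(x)\lor P(y))\cdot\{x\mapsto c_1,\,y\mapsto d_1\}.
\]
Resolve, Skip and Backtrack learn $c_1\df y\lor P(y)$. This clause does not
mention $d_1$.
\end{example}

For the next two lemmas, fix a refutation $\pi$ of $N$ with $m$ variables and a
bijection $\gamma$ from these variables to $d_1,\dots,d_m$. Let $\mathcal A$ be the
set of ground atoms over $\Omega\cup\{d_1,\dots,d_m\}$. The run starts with the
least bound above $\mathcal A$, and every Grow moves the bound to its successor.
By (S) and (C), each ground literal is an instance of a literal of $N$. So Decide
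is available for every undefined literal over $\mathcal A$.

\begin{lemma}[Simulation by Regular Runs] \label{lem:regular}
$N$ has a regular SCL refutation of size $(|N|+|\pi|)^{O(1)}$.
\end{lemma}
\begin{proof}
Call a line $C$ of $\pi$ \emph{covered} if it contains complementary literals, or
if $E\theta\subseteq C$, as sets, for some $E\in N\cup U$ and some $\theta$. The
clauses of $N\cup U$ contain no spare constants. Hence $C$ is covered whenever a
ground instance of one of them is contained in $C\gamma$: replace each spare
constant by its variable.

We process the lines in order and cover each of them. Between two lines the trail
is empty and the status is $\top$. Input lines are covered, and Sub preserves
being covered. Consider a Cut whose premises $C\lor A$ and $C\lor\neg A$ are
covered while $C$ is not. Both premises differ from $C$, so $C$ contains neither
$A$ nor $\neg A$, and neither premise is a tautology. Thus there are
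$E_1,E_2\in N\cup U$ with
\[
  A\in E_1\theta_1\subseteq C\lor A\qquad\text{and}\qquad
  \neg A\in E_2\theta_2\subseteq C\lor\neg A .
\]

Decide the complements of the literals of $C\gamma$. No clause becomes false,
because $C$ is not covered. Propagate $A\gamma$ from $E_1$, and apply Conflict to
$E_2\cdot\theta_2\gamma$. Factorize exhaustively, apply Resolve once, and factorize
exhaustively again. The status is now a closure $E\cdot\rho$ such that
$E\rho\subseteq C\gamma$ and $E\rho$ has no repeated literal.

If $E=\bot$, the run is a refutation. Otherwise apply Skip as long as possible.
The trail then ends with a decision whose complement occurs once in $E\rho$, and
Backtrack learns $E$. Now $C$ is covered. The remaining trail is a prefix of the
decisions. It falsifies no old clause, and by the definition of Backtrack it
falsifies no instance of $E$. So a regular run may apply Grow, which empties the
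trail.

The line $\bot$ cannot be covered, since $\bot\notin N\cup U$. Hence the case
$E=\bot$ occurs. Each learned clause is no larger than a line of $\pi$, and each
Cut takes $O(|N|+|\pi|)$ steps. The size bound follows.
\end{proof}

This run delays propagation, as the regularity notion of~\cite{BSW23} permits. For
bounded arity the delay is not needed. Call a regular run \emph{eager} if it
applies Decide only when Propagate is not applicable, and applies Factorize
whenever possible.

\begin{lemma}[Simulation by Eager Runs] \label{lem:eager}
There is a strategy for Decide and Grow such that every maximal eager run following
it reaches $\bot$ within size $(|N|+|\pi|)^{O(r)}$, however the other rules are
chosen.
\end{lemma}
\begin{proof}
For a set $F$ of nonempty ground clauses, viewed as sets, let $\UP(F)$ be the least
set of literals with the following property: it contains a literal $L$ of a clause
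of $F$ whenever it contains the complements of all other literals of that clause.
For a line $C$, let $F_C$ consist of all ground instances of $N\cup U$, spare
constants included, and of the units $\comp(L\gamma)$ for $L\in C$. Call $C$
\emph{settled} if $\UP(F_C)$ contains complementary literals. Input lines are
settled, and settled lines stay settled as $U$ grows.

Let $h$ map constants to constants and fix $\Omega$. Then $h$ maps instances of
$N\cup U$ to instances of $N\cup U$, and induction shows
$h(\UP(F))\subseteq\UP(h(F))$. We use this twice. First, sending $d_j$ to $c_1$ for
$j>m$ shows that instances over $\mathcal A$ suffice to witness that a line is
settled. Second, sending $x\gamma$ to $x\sigma\gamma$ shows that Sub preserves being
settled.

Again we process the lines in order, starting each with the empty trail. Consider
a Cut whose premises $C\lor A$ and $C\lor\neg A$ are settled while $C$ is not.
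Alternate between exhaustive propagation and deciding an undefined literal
$\comp(L\gamma)$ with $L\in C$. All trail literals lie in the consistent set
$\UP(F_C)$. So no clause becomes false and no $L\gamma$ is propagated. We reach a
trail $\Gamma\subseteq\UP(F_C)$ that falsifies $C\gamma$ and admits no propagation.
The atom $A\gamma$ is undefined in $\Gamma$. Otherwise $\Gamma$ would falsify the
$\gamma$-instance of a settled premise, and being closed under propagation over
$\mathcal A$, it would be inconsistent.

Decide $\neg A\gamma$, and let $k$ be its level. This makes no clause false, since
such a clause would have propagated $A\gamma$ from $\Gamma$. As $C\lor A$ is
settled, propagation now leads to a conflict. The false instance contains a
literal of level $k$, because it was not false in $\Gamma$. The reason of each
literal propagated at level $k$ contains a further literal of level $k$, because
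$\Gamma$ admitted no propagation. Hence the status contains a literal of level $k$
throughout conflict resolution. Conflict resolution therefore ends with Backtrack
at the decision $\neg A\gamma$. The learned clause has an instance $E'\lor A\gamma$
with $E'$ false in $\Gamma$.

For the new set $U$ we get $A\gamma\in\UP(F_C)$, and so
$\UP(F_{C\lor\neg A})\subseteq\UP(F_C)$. Thus $C$ is settled. After Backtrack the
trail is a prefix of $\Gamma$ that falsifies no clause, and we apply Grow.

Once $\bot$ is settled, propagation from the empty trail reaches a conflict
without decisions, and conflict resolution derives $\bot$.

There is at most one conflict per Cut, and one more at the end. At most
$(p+1)(n+m)^r+|\pi|$ atoms ever lie below the bound. This number bounds the length
of the trail. Since factoring is exhaustive, it also bounds the length of each
learned clause and the number of Resolve steps per conflict. The size bound
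follows.
\end{proof}

\begin{theorem}[Strength of SCL on Finite Domains] \label{theo:main}
Let $N$ be an unsatisfiable finite-domain clause set with $p$ predicates besides
$\eq$. For regular SCL with spare constants and Grow,
\begin{align*}
  \scl(N)&\le2^{O(p)}(|N|+\er(N))^{O(1)}, & \er(N)&\le(g(N)+\scl(N))^{O(1)},\\
  \scl(N)&\le2^{O(p)}(|N|+\ler(N))^{O(1)}, & \ler(N)&\le\scl(N)^{O(1)}.
\end{align*}
For eager runs the same holds with the two bounds on the left raised to the power
$O(r)$.
\end{theorem}
\begin{proof}
The bounds on the left follow from Lemma~\ref{lem:regular} or~\ref{lem:eager},
Theorem~\ref{theo:lifted} and~\eqref{eq:ler}. Those on the right follow
from~\eqref{eq:scl-res}, Theorem~\ref{theo:upper} and~\eqref{eq:ler}.
\end{proof}

A single unary predicate already gives the full strength. Let $F$ be a
propositional clause set with atoms $q_1,\dots,q_n$, where $n\ge4$. Let $N_F$
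arise from $F$ by writing $P(c_i)$ for $q_i$ and adding the clauses of
Definition~\ref{def:fd}. Every clause of $N_F$ has at most three variables, and
$g(N_F)=O(|F|+n^3)$.

\begin{corollary}[SCL as a Propositional Proof System] \label{cor:prop}
For unsatisfiable $F$, the numbers $\scl(N_F)$ and $|F|+\er(F)$ are polynomially
related. In particular, regular SCL with spare constants and Grow has refutations
of polynomial size for all unsatisfiable sets $N_F$ if and only if extended
resolution is polynomially bounded.
\end{corollary}
\begin{proof}
By Theorem~\ref{theo:main} it suffices to compare $\er(N_F)$ with $\er(F)$. The
grounding contains a copy of $F$, so $\er(N_F)\le O(\er(F))$. Conversely, take an
extended resolution refutation of $\gnd(N_F)$ and define $e:=q_1\land\neg q_1$.
Replace $P(c_i)$ by $q_i$. Replace $a\eq b$ by $\neg e$ if $a=b$, and by $e$
otherwise. Each instance of a clause of Definition~\ref{def:fd} then contains
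$\neg e$ or some $\neg q_i\lor q_i$. Both have extended resolution derivations of
constant size.
\end{proof}

It remains to show that non-ground learning is the source of this strength, and
that domain closure and the bound on the number of predicates are needed. Let
$F_n$ be the clause sets of (K2), and put $N_n=N_{F_n}$. By (K1) and
Corollary~\ref{cor:prop}, we have $\scl(N_n)\le n^{O(1)}$.

\begin{theorem}[Lower Bounds] \label{theo:lower}
Each of the following has size $2^{\Omega(n)}$:
\begin{enumerate}
\item every ground resolution refutation of a set of ground instances of $N_n$,
with or without spare constants;
\item every SCL refutation of the finite-domain clause set that consists of $F_n$,
read with $p=n$ nullary predicates, and the clauses of Definition~\ref{def:fd} for
four constants;
\item every SCL refutation of $N_n$ without the clause \textup{(DC)}.
\end{enumerate}
In all three cases the grounding has an extended resolution refutation of size
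$n^{O(1)}$.
\end{theorem}
\begin{proof}
The last claim holds because each grounding contains a copy of $F_n$. For the lower
bounds it suffices to consider refutations in the sense of
Definition~\ref{def:derivation}, with all spare constants replaced by $c_1$. We
declare some lines \emph{trivial} and give every other line a \emph{core}, which is
a clause over $q_1,\dots,q_n$. The line $\bot$ will be non-trivial with empty core,
and the following conditions will hold.
\begin{itemize}
\item[(a)] The core of a non-trivial input line is a clause of $F_n$.
\item[(b)] If a non-trivial line with core $Z$ is inferred, then either it has a
non-trivial premise whose core is contained in $Z$, or it has non-trivial premises
with cores $Z\lor q_i$ and $Z\lor\neg q_i$.
\end{itemize}
By induction, every core then contains a clause derived from $F_n$ by propositional
resolution, with at most one new clause per line. So (K2) applies.

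(1) and (2). Here every non-equational literal is ground, and we identify it with
a literal over the $q_i$. The core of a line consists of these literals. A line is
trivial if they include a complementary pair, or if its equational part is true
under all assignments in $\Omega$, with $\eq$ read as the identity. The input lines
that come from Definition~\ref{def:fd} are trivial, which gives (a). Sub preserves
triviality and can only enlarge the core.

Let $C$ be the non-trivial conclusion of a Cut on $A$. If $A$ is an equation,
extend an assignment that falsifies the equational part of $C$ to the variables of
$A$. It falsifies the equational part of one premise. That premise is non-trivial
and has the same core as $C$. If $A$ is $q_i$, then either one premise equals $C$,
or both premises are non-trivial and have the cores required in (b).

(3) For a line $C$, let $\sim$ be the equivalence relation on terms generated by
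the pairs $s,t$ with $s\df t$ in $C$. Call $C$ trivial if two distinct constants
are equivalent, or $C$ contains $s\eq t$ with $s\sim t$, or $C$ contains $P(s)$ and
$\neg P(t)$ with $s\sim t$. The core contains $q_i$ if $C$ contains some $P(t)$ with
$t\sim c_i$, and likewise for negative literals. The clauses (R), (S), (T), (C) and
(U) are trivial, which gives (a). A Sub step maps equivalent terms to equivalent
terms. So it preserves triviality and can only enlarge the core.

Let $C$ be the non-trivial conclusion of a Cut on $A$. Suppose $A$ is $s\eq t$. If
$s\sim t$, take the premise $C\lor s\df t$, and otherwise take $C\lor s\eq t$. This
premise has the same relation $\sim$ and the same core as $C$, and it is
non-trivial.

Suppose $A$ is $P(t)$. If $C$ contains $P(s)$ or $\neg P(s)$ with $s\sim t$, then
the premise with the same sign is non-trivial and has the same core. Otherwise both
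premises are non-trivial. If $t$ is equivalent to no constant, their cores equal
that of $C$. If $t\sim c_i$, their cores extend it by $q_i$ and by $\neg q_i$. This
proves (b).
\end{proof}

Part (1) applies to every method that instantiates $N_n$ and runs CDCL on the
instances. Part (2) shows that the factor $2^{O(p)}$ in Theorem~\ref{theo:main}
cannot be replaced by $2^{o(p)}$. Part (3) shows that one clause can make the
difference between resolution and extended resolution, although each of its
instances over $\Omega$ properly contains an instance of (R).

Finally, the separation from ground resolution needs neither Grow nor constants
outside the input. We imitate restarts by auxiliary clauses, an idea that Beame
and Sabharwal~\cite{BS14} used for propositional solvers.

\begin{corollary}[Separation at a Fixed Bound] \label{cor:bounded}
For infinitely many $n$ there is a function-free clause set $M_n$ of size
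$n^{O(1)}$, with four predicates and at most three variables per clause, such that
\begin{enumerate}
\item for a suitable ordering $\prec_B$ and a fixed bound, $M_n$ has a regular SCL
refutation of size $n^{O(1)}$ that uses only the constants of $M_n$ and never
applies Grow;
\item every resolution refutation of the ground instances of $M_n$ has size
$2^{\Omega(n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\pi$ be a refutation of $N_n$ of size $n^{O(1)}$. With new predicates $Q$ and
$R$, put
\[
  M_n=N_n\cup\{R(x)\lor\neg R(x)\}\cup
  \{R(d_j)\lor Q(d_j),\ R(d_j)\lor\neg Q(d_j)\mid1\le j\le|\pi|\}.
\]
The tautology makes the literals $\neg R(d_j)$ available to Decide. Order the
finitely many ground atoms so that $Q(c_1)$ is the largest, and let
$\beta=Q(c_1)$.

Follow the run of Lemma~\ref{lem:regular} with two changes. Begin the $j$-th
simulated Cut by deciding $\neg R(d_j)$. This falsifies no clause. The decision
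survives the Backtrack step for that Cut, because the learned clause is nonempty
and does not contain $R$. Then, in place of Grow, propagate $Q(d_j)$ and apply
Conflict to $R(d_j)\lor\neg Q(d_j)$. Resolve, Factorize, Skip and Backtrack learn
$R(d_j)$ and empty the trail. The clauses over $Q$ and $R$ share no predicate with
the others, so the argument of the lemma is otherwise unchanged. This proves (1).

For (2), set all $Q$- and $R$-atoms to true. This satisfies the added clauses and
restricts a ground refutation of $M_n$ to one of $N_n$. Now apply
Theorem~\ref{theo:lower}(1).
\end{proof}

\section{Conclusion} \label{sec:conclusion}

We have measured the value of non-ground learning on function-free clause sets
with finite-domain axioms and boundedly many predicates. For regular SCL with spare
constants and Grow, we proved:
(i)~its refutations are polynomially equivalent in size to extended resolution
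refutations of the grounding, once the grounding is counted, and for bounded arity
this also holds under exhaustive propagation;
(ii)~without counting the grounding, they are polynomially equivalent in size to
refutations with universally quantified circuits as lemmas;
(iii)~they can be exponentially smaller than ground resolution refutations even
when the grounding is polynomial, while the equivalence in (i) fails without domain
closure or without a bound on the number of predicates.

A superpolynomial lower bound for SCL in this setting, measured in the size of the
grounding, would therefore be a lower bound for Extended Frege. Our simulation uses
a number of spare constants that grows with the proof, and we do not know whether
a number polynomial in the input suffices. It also relies on decisions read off
from a given proof. Finding decision heuristics that make SCL learn useful
definitions on its own is a natural next step.

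\end{document}
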